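# The Largest Safe Bound on the Adaptive Step Size of a Momentum Algorithm for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barakat and Bianchi proved an $O(1/n)$ rate for Adam-type momentum methods on $L$-smooth nonconvex objectives, provided the adaptive step size stays in an interval $[\delta,\bar a]$ and grows by a factor of at most $1/\alpha$ per iteration. We determine how large $\bar a$ can be. In the parameter range of their theorem, we more than double the admissible bound and improve the constant in the rate. We also remove their restriction linking $\alpha$ to the momentum. Periodic counterexamples show that the new bound is optimal up to an absolute constant for every momentum, growth factor and ratio $\bar a/\delta$. For the default parameters of Adam, the largest safe bound lies between $3.97/L$ and $4.01/L$, whereas the earlier guarantee stops at $1.90/L$. For matrix step sizes with no growth condition and $L(\bar a+\delta)<2$, we give a necessary and sufficient condition for convergence. The guarantees extend to stochastic gradients and to Kurdyka–Łojasiewicz objectives.

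**Keywords:** Nonconvex optimization, Momentum, Adaptive step sizes, Lyapunov functions, Lower bounds.

## 1. Introduction

We study the minimization of a smooth, possibly nonconvex function $f:\mathbb R^d\to\mathbb R$. Adam (Kingma and Ba, 2015) and its variants move along an exponential average of past gradients, with a step size adapted to each coordinate. Such methods can fail to converge (Reddi et al., 2018), and a common safeguard is to clip the step size (Luo et al., 2019).

Barakat and Bianchi (2020) gave a clipping level that is safe for every adaptive rule whose steps do not grow too fast. Their result leaves open whether this level can be raised, and what happens under faster growth. We answer both questions with upper and lower bounds.

**Contributions.** Let $\beta$ denote the momentum coefficient and $1/\alpha$ the largest growth factor of the step size.

- We prove an $O(1/n)$ rate whenever the step size is bounded by some
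$$\bar a<\frac2L\cdot\frac{1+\beta}{1-\beta}\cdot\frac{\alpha-\beta^2}{\alpha+\beta^2}.$$
A second sufficient condition needs no growth assumption. Both allow full matrix step sizes.
- We determine the largest safe bound on coordinatewise step sizes, up to an absolute constant, for all parameter values. When the lower clipping level is unrestricted, the displayed bound is asymptotically exact as $(\alpha-\beta^2)/(1-\beta)^2\to\infty$. We also obtain an exact convergence criterion for matrix step sizes.
- Under the same step size conditions, we prove a stochastic bound, and convergence rates for the iterates under the Kurdyka–Łojasiewicz (KŁ) property.

Section 2 describes the algorithm and Section 3 reviews earlier work. Section 4 contains the first order rates and the counterexamples, and Section 5 the KŁ analysis. The proofs are in the appendices.

## 2. A Momentum Algorithm with Adaptive Step Size

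**Notations.** The symbol $\preceq$ denotes the semidefinite order on symmetric matrices. We write $\|v\|_A^2=\langle v,Av\rangle$ and $t_+=\max(t,0)$.

Fix $b\in(0,1)$ and set $\beta=1-b$. Starting from $x_0,p_0\in\mathbb R^d$, the algorithm is
$$p_{n+1}=\beta p_n+b\nabla f(x_n),\qquad x_{n+1}=x_n-A_{n+1}p_{n+1}.\tag{1}$$
The symmetric matrices $A_n$ may depend on the past in any way. Barakat and Bianchi (2020) treat diagonal matrices. We leave out $b=1$, which is preconditioned gradient descent with the classical bound $2/L$.

**Assumption 1.** The function $f$ is differentiable and bounded from below, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** There are $0<\delta\le\bar a$ and $\alpha\in[0,1]$ such that, for all $n\ge1$,
$$\delta I\preceq A_n\preceq\bar aI,\qquad \alpha A_{n+1}\preceq A_n.$$

The choice $\alpha=0$ imposes no growth condition. We set $A_0=\bar aI$, $g_n=\nabla f(x_n)$ and $\Delta=f(x_0)-\inf f$.

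Adam without bias correction uses the diagonal entries $a/(\epsilon_0+\sqrt{v_n})$, where $v_{n+1}=(1-c)v_n+cg_n^2$ coordinatewise. It satisfies the growth condition with $\alpha=\sqrt{1-c}$, and clipping to an interval preserves this condition. Its default parameters are $b=0.1$ and $c=0.001$.

## 3. Related Works

**Bounded adaptive step sizes.** After simplification, the deterministic theorem of Barakat and Bianchi (2020) reads as follows. Suppose that the steps are diagonal, that $\alpha>\beta$, and that
$$L\bar a<s_{\rm BB}:=\frac{\alpha-\beta^2}{b\alpha}.$$
Set $\varepsilon_{\rm BB}=(s_{\rm BB}-L\bar a)/2$. Then, for $p_0=0$,
$$\min_{k<n}\|g_k\|^2\le\frac{4\Delta}{nb^2\delta\,\varepsilon_{\rm BB}}.\tag{2}$$

Guo et al. (2021) avoid the growth condition by controlling the error with which the momentum tracks the gradient. They require $L\bar a\le\frac b2\sqrt{\delta/\bar a}$. Our second Lyapunov function builds on this idea. Other analyses, such as Défossez et al. (2022) and Zhang et al. (2026), use the particular second moment recursion of Adam and do not cover arbitrary step size rules.

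**The Heavy-ball algorithm.** For a constant step size $a$, the classical nonconvex condition is $La<2$ in the parametrization (1) (Zavriev and Kostyuk, 1993; Ochs et al., 2014). We follow the general method of combining quadratic constraints into a Lyapunov inequality (Lessard et al., 2016), using the nonconvex interpolation inequality of Taylor et al. (2017). The half-step momentum in our first Lyapunov function is the one from the Störmer–Verlet view of Heavy-ball; see Orvieto (2026).

Ugrinovskii et al. (2022) apply the circle criterion to constant steps and sector-bounded gradients. A boundary of the same algebraic form as that of our Theorem 4 arises in their setting, with the sector bounds in place of $\delta$ and $\bar a$.

**Cycles and resonance.** Goujaud et al. (2023) construct Heavy-ball cycles on roots of unity from the squared distance to a polygon. Pasechnyuk-Vilensky and Takáč (2026) and Liu et al. (2026) sharpen the picture for constant parameters and strongly convex objectives. We borrow the polygon construction and couple it with a rotating family of diagonal step sizes. The resulting instability is a parametric resonance, which Banman et al. (2022) studied for momentum under periodic data.

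**Continuous time and the KŁ property.** For Adam, the inequality $\alpha\ge\beta^2$ reads $1-c\ge(1-b)^4$. Its first order version $c\le4b$ is a known sufficient condition in continuous time (Barakat and Bianchi, 2021). Ibragimov and Jentzen (2026) prove convergence of bounded Adam-type trajectories on KŁ functions with vanishing step sizes. Our step sizes do not vanish, and our KŁ argument follows Attouch and Bolte (2009) and Barakat and Bianchi (2020).

## 4. First Order Convergence Rate

### 4.1. Deterministic setting

Define
$$\tau=\frac{1-\beta}{1+\beta},\qquad \chi=\frac{\alpha-\beta^2}{\alpha+\beta^2},\qquad s_G=\frac{2\chi}\tau,\qquad s_W=2\min\Big\{1,\ \tau+L\sqrt{(1-\tau^2)\bar a\delta}\Big\}.$$
We work under either of two conditions, each with its own margin $\varepsilon>0$:
$$L\bar a<s_G,\qquad \varepsilon:=\frac{s_G-L\bar a}{4};\tag{G}$$
$$L(\bar a+\delta)<s_W,\qquad \varepsilon:=\frac{s_W-L(\bar a+\delta)}{4\tau}.\tag{W}$$
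Condition (G) uses the growth factor and forces $\alpha>\beta^2$. Condition (W) uses only the window $[\delta,\bar a]$.

The Lyapunov sequence is $H_n=f(x_n)+Q_{A_n}(p_n,g_n)$. Under (G), we take
$$Q_A(p,g)=\gamma\|p+\tau g\|_A^2,\qquad \gamma=\frac{\alpha+\beta^2}{8\alpha\tau}.$$
Under (W), we set $\omega=\min\{\beta,L\sqrt{\beta\bar a\delta}\}$ and $\kappa=\frac{\beta-\omega}{2(b+2\omega)}$, and take, independently of $A$,
$$Q_A(p,g)=\frac\kappa L\Big(b\|g-p\|^2-2\omega\langle g-p,p\rangle\Big)+\frac{\omega}{2bL}\|p\|^2.$$

**Lemma 1.** *Let Assumption 1 and either (G) or (W) hold. Let $A,A^-$ be symmetric matrices with spectra in $[\delta,\bar a]$ and $\alpha A\preceq A^-$. Then $Q_A\ge0$ and $Q_A(0,g)\le\|g\|^2/(2L)$. Moreover, for any $x,p\in\mathbb R^d$, the points $x^+=x-Ap$ and $p^-=(p-b\nabla f(x))/\beta$ satisfy*
$$f(x^+)+Q_A(p,\nabla f(x^+))\le f(x)+Q_{A^-}(p^-,\nabla f(x))-\varepsilon\|p\|_A^2.\tag{3}$$

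This descent inequality yields the improved rate.

**Theorem 2.** *Let Assumptions 1 and 2 and either (G) or (W) hold. For every $(x_0,p_0)$, the sequence $(H_n)$ is nonincreasing and $\sum_n(\|p_n\|^2+\|g_n\|^2)<\infty$. If $p_0=0$, then for all $n\ge1$,*
$$n\min_{k<n}\|g_k\|^2\le\sum_{k=0}^\infty\|g_k\|^2\le\frac{2\Delta}{\delta\varepsilon}\Big(1+\frac{2\beta L\sqrt{\bar a\delta}}{b}\Big).\tag{4}$$

**Sketch of the proof.** The interpolation inequality contains a negative multiple of $\|g_{n+1}-g_n\|^2$, which the usual descent lemma discards. With this term, (3) reduces to a sum of squares identity. Summing (3) controls the momenta, and a summation by parts then controls the gradients. See Appendices A.1 and A.2.

**Comparison with (2).** In the range $\alpha>\beta$ of the earlier theorem,
$$\frac{s_G}{s_{\rm BB}}=\frac{2\alpha(1+\beta)}{\alpha+\beta^2}>2.$$
Whenever (2) applies, (G) therefore holds with $\varepsilon\ge\varepsilon_{\rm BB}$, and $L\bar a\le1+\beta$. The ratio of our bound to (2) is then at most $b(1+\beta+2\beta^2)/2\le\min\{1,2b\}$.

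**Dependence on the momentum.** For a constant step size, the bound on the sum in (4) is attained up to a factor $4/\varepsilon$ by $f(x)=Lx^2/2$ (Appendix A.2). The remaining factor $1/b$ is thus necessary.

**Step size lower bound.** Under (G), the proof of Lemma 1 does not use $\delta$. For Adam with $p_0=v_0=0$, clipped only from above, it gives $\|g_n\|^2\le2L(H_n-\inf f)\le4L\Delta$. Assumption 2 then holds automatically with $\delta=\min\{\bar a,\ a/(\epsilon_0+2\sqrt{L\Delta})\}$.

### 4.2. Optimality of the step size bound

Let $\eta\in[0,1]$ be the permitted relative width of the clipping window. We call $\bar a$ *safe* if $g_n\to0$ for every dimension, every $f$ satisfying Assumption 1, every $(x_0,p_0)$, and every **diagonal** sequence satisfying Assumption 2 with some positive $\delta\ge(1-\eta)\bar a$.

Let $a^\star(b,\alpha,\eta)$ be the supremum of the safe values. The case $\eta=1$ allows any $\delta>0$, as in Barakat and Bianchi (2020). With the convention $\tau/0=\infty$, set
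$$M=\max\Big\{\frac\chi\tau,\ \min\Big\{1,\frac{\tau}{\eta^2}\Big\}\Big\}.$$

**Theorem 3.** *Let $b\in(0,1)$ and $\alpha,\eta\in[0,1]$.*

*(i) We have $M/2\le La^\star(b,\alpha,\eta)\le330M$.*

*(ii) Let $\eta=1$, so that $M=\max\{\chi/\tau,\tau\}$, and put $y=(\tau/M)^{1/3}\le1$. Then*
$$2M\le La^\star(b,\alpha,1)\le2M(1+4y)(1+7y).$$

**Sketch of the proof.** The lower bounds follow from Theorem 2. For the upper bounds, we use $K$ coordinates whose momenta are shifted copies of one sinusoid. Each step size grows geometrically and is reset when the corresponding momentum vanishes. The projection of the iterates on the first Fourier mode is an exact rotation, and we construct an objective on this plane that sustains it. See Appendices A.3 and A.4.

**A transition at $\alpha=\beta^2$.** If $b\to0$ and $(1-\alpha)/b\to\rho\in[0,2)$, then
$$La^\star(b,\alpha,1)\to4-2\rho.$$
For $\alpha\le\beta^2$, we instead have $2\tau\le La^\star(b,\alpha,1)\le80\tau$, so the safe bound has order $b/L$. In this regime, part (i) shows that order $1/L$ is recovered exactly when $\eta=O(\sqrt b)$.

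**Default parameters.** For $b=0.1$ and $\alpha=\sqrt{0.999}$, we have $s_{\rm BB}\approx1.896$ and $s_G\approx3.980$. The explicit upper bound (11) with $K=24$ is approximately $4.006$. Hence
$$3.97<La^\star(b,\alpha,1)<4.01.$$

For matrix step sizes, condition (W) is exact.

**Theorem 4.** *Let $0<\delta\le\bar a$ and $L(\bar a+\delta)<2$. Algorithm (1) satisfies $g_n\to0$ for all dimensions, all $f$ satisfying Assumption 1, all initial points and all symmetric $A_n$ with spectra in $[\delta,\bar a]$ if and only if*
$$L\Big((1+\beta)(\bar a+\delta)-4\sqrt{\beta\bar a\delta}\Big)<2(1-\beta).\tag{5}$$
*When (5) fails, there is a counterexample with $f(x)=L\|x\|^2/2$ on $\mathbb R^2$.*

**Scope.** Theorems 3 and 4 concern the whole class of admissible step size rules. Their counterexamples use prescribed step sizes and a nonzero initial momentum, so they do not show that Adam's own recursion diverges above these bounds. The constants $80$ and $330$ are not optimized.

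### 4.3. Stochastic setting

Replace $\nabla f(x_n)$ in (1) by $g_n+\xi_{n+1}$. Suppose that $\xi_n$ and $A_n$ are adapted to a filtration $(\mathcal F_n)$, that $x_0$ is deterministic, and that
$$\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0,\qquad \mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le\sigma^2.$$
The matrix $A_{n+1}$ may depend on the current noise $\xi_{n+1}$, as it does in Adam.

**Theorem 5.** *Let Assumption 1 hold, let Assumption 2 hold almost surely, and let $p_0=0$. Assume (G) and set $N=b\bar a/(2\beta^2)$, or assume (W) and set $N=b(\bar a+b/L)/(2\beta)$. Then for all $n\ge1/b$,*
$$\frac1n\sum_{k<n}\mathbb E\|g_k\|^2\le\frac{11}{\delta\varepsilon}\Big(1+\frac{L\sqrt{\bar a\delta}}b\Big)\Big(\frac{2\Delta}n+N\sigma^2\Big).$$

**Noise term.** The stochastic theorem of Barakat and Bianchi (2020) needs a smaller step size bound than their deterministic one, and its noise term is $4\bar a\sigma^2/(\delta\varepsilon b^2)$ with their margin $\varepsilon$. Theorem 5 keeps the deterministic step size conditions. Under (G) with $b\le1/2$, its noise term is $O(b^2(b+L\bar a))$ times theirs. For the much smaller steps that they allow, Guo et al. (2021) already obtained a noise term of order $b\bar a\sigma^2/\delta$.

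## 5. Convergence Analysis under the KŁ Property

We say that $f$ has *KŁ exponent* $\theta\in(0,1/2]$ if, for each critical point $\bar x$, there is $C>0$ such that
$$(f(x)-f(\bar x))_+^{1-\theta}\le C\|\nabla f(x)\|$$
in a neighborhood of $\bar x$. For these exponents, the function value rates of Barakat and Bianchi (2020) persist on the enlarged step size range, and the iterates converge.

**Theorem 6.** *Under the assumptions of Theorem 2, let $f$ be coercive with KŁ exponent $\theta$. Then $\sum_n\|x_{n+1}-x_n\|<\infty$, and $x_n$ converges to a critical point $x_*$.*

*(i) If $\theta=1/2$, then $x_n$ and $f(x_n)$ converge linearly.*

*(ii) If $\theta<1/2$, then $|f(x_n)-f(x_*)|=O(n^{-1/(1-2\theta)})$ and $\|x_n-x_*\|=O(n^{-\theta/(1-2\theta)})$.*

The proof is in Appendix B.

## 6. Conclusion

We determined the order of the largest safe bound on the adaptive step size of Algorithm (1), as a function of the momentum, the growth factor and the clipping window. At the default parameters of Adam, our sufficient condition is within one percent of optimal. The exact constant for diagonal steps remains open, in particular when $\alpha\le\beta^2$.

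## Appendix A. First Order Convergence Rate

### A.1. Proof of Lemma 1

Write $u=-Ap$, $g=\nabla f(x)$, $g^+=\nabla f(x^+)$ and $w=g^+-g$. The function $\phi=\frac L2\|\cdot\|^2-f$ is convex with $2L$-Lipschitz gradient, so
$$\phi(x^+)\ge\phi(x)+\langle\nabla\phi(x),u\rangle+\frac1{4L}\|Lu-w\|^2.$$
Expanding gives the interpolation inequality
$$f(x^+)-f(x)\le\frac12\langle g+g^+,u\rangle+\frac L4\|u\|^2-\frac1{4L}\|w\|^2.\tag{6}$$

**Case (G).** Let $q=\beta/\sqrt\alpha\in(0,1)$, so that $\chi=\frac{1-q^2}{1+q^2}$ and $\gamma=\frac{1+q^2}{8\tau}$. Clearly $Q_A\ge0$, and
$$Q_A(0,g)\le\frac{\gamma\tau^2s_G}L\|g\|^2=\frac{1-q^2}{4L}\|g\|^2.$$
We have $\|u\|^2\le\bar a\|p\|_A^2$ and $\|w\|^2/L\ge\|w\|_A^2/s_G$. Thus (6) implies
$$f(x^+)-f(x)+\varepsilon\|p\|_A^2\le T:=-\frac12\langle g+g^+,Ap\rangle+\frac{s_G}4\|p\|_A^2-\frac{\|w\|_A^2}{4s_G}.$$
Put $P=p+\tau g^+$ and $R=p-\tau g$. Then $\tau(g+g^+)=P-R$ and $\tau w=P+R-2p$. Therefore
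$$\begin{aligned}
&8\chi\tau\Big(T+\gamma\|P\|_A^2-\gamma q^{-2}\|R\|_A^2\Big)\\
&\quad=-4\chi\langle P-R,Ap\rangle+4\chi^2\|p\|_A^2-\|P+R-2p\|_A^2+(1-q^2)\big(\|P\|_A^2-q^{-2}\|R\|_A^2\big)\\
&\quad=-\Big\|qP+\frac Rq-\frac{4q}{1+q^2}\,p\Big\|_A^2\le0.
\end{aligned}$$
The last equality follows by expansion, using $1-\chi=\frac{2q^2}{1+q^2}$ and $1+\chi=\frac2{1+q^2}$.

Since $b-\tau=\beta\tau$, we have $R=\beta(p^-+\tau g)$. Hence
$$\gamma q^{-2}\|R\|_A^2=\gamma\alpha\|p^-+\tau g\|_A^2\le Q_{A^-}(p^-,g).$$
As $\gamma\|P\|_A^2=Q_A(p,g^+)$, this proves (3).

**Case (W).** Replacing $(f,p,A)$ by $(f/L,p/L,LA)$, we may assume $L=1$. We drop the index of $Q$. Since $0\le\omega\le\beta$, we have $\kappa\ge0$, $\kappa b\le1/2$ and $\kappa\omega\le1/4$. Thus $Q(0,g)\le\|g\|^2/2$, and minimizing over $g$ gives
$$Q(p,g)\ge\frac\omega b\Big(\frac12-\kappa\omega\Big)\|p\|^2\ge0.$$

Note that $1-\tau^2=4\beta/(1+\beta)^2$, so that $s_W=2(b+2\omega)/(1+\beta)$. Define
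$$\lambda=\kappa+\frac14=\frac{1+\beta}{4(b+2\omega)},\qquad \mu=\lambda+\frac1{4\tau},\qquad e=g-p^-,\qquad e^+=g^+-p.$$
Then $p^-=p-be$, $g=p+\beta e$ and $w=e^+-\beta e$. We claim the identity
$$\begin{aligned}
&\tfrac12\langle g+g^+,u\rangle+\lambda(\|u\|^2-\|w\|^2)+Q(p,g^+)-Q(p^-,g)\\
&\quad=\mu\Big(\|u\|^2+s_W\langle p,u\rangle+\frac{\omega^2}\beta\|p\|^2\Big)-\frac1{4\tau}\Big\|u-\tau(e^++\beta e)+\frac{2\omega}{1+\beta}p\Big\|^2\\
&\qquad-\frac{\lambda+\tau/4}\beta\big\|\beta(e^+-e)+\omega p\big\|^2.
\end{aligned}\tag{7}$$
Indeed, using $\tau(1+\beta)=b$ and $4\lambda(b+2\omega)=1+\beta$, both sides expand to
$$\begin{aligned}
&\lambda\|u\|^2+\Big\langle u,\ p+\frac{e^++\beta e}2\Big\rangle+\omega\big(\tfrac12-2\lambda\big)\langle p,e^+\rangle+\omega\big(\tfrac12+2\lambda\big)\langle p,e\rangle\\
&\qquad-\big(\beta\lambda+\tfrac b4\big)\|e^+\|^2+2\beta\lambda\langle e^+,e\rangle-\beta\big(\lambda+\tfrac b4\big)\|e\|^2.
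\end{aligned}$$

Since $\lambda\ge1/4$ and $\|w\|\le\|u\|$, inequality (6) shows that the left side of (7) is at least
$$f(x^+)-f(x)+Q(p,g^+)-Q(p^-,g).$$
For the right side, use $\omega^2/\beta\le\bar a\delta$ and $A^2+\bar a\delta I\preceq(\bar a+\delta)A$. It is at most
$$-\mu(s_W-\bar a-\delta)\|p\|_A^2\le-\varepsilon\|p\|_A^2.$$
This proves (3). ∎

### A.2. Proof of Theorem 2

Lemma 1 gives $H_{n+1}\le H_n-\varepsilon\|p_{n+1}\|_{A_{n+1}}^2$ and $H_n\ge\inf f$. Hence
$$S:=\sum_{k\ge0}\|p_{k+1}\|_{A_{k+1}}^2\le\frac{H_0-\inf f}\varepsilon.$$
So $(p_k)$ is square summable, and so is $g_k=(p_{k+1}-\beta p_k)/b$.

Let $p_0=0$. Assumption 1 implies $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$, so $H_0-\inf f\le2\Delta$. Put $w_k=g_{k+1}-g_k$. Summing $b\|g_k\|^2=\langle g_k,p_{k+1}\rangle-\beta\langle g_k,p_k\rangle$ and shifting the index in the last term gives
$$\sum_k\|g_k\|^2=\sum_k\langle g_k,p_{k+1}\rangle-\frac\beta b\sum_k\langle w_k,p_{k+1}\rangle.\tag{8}$$
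We have $\langle g_k,p_{k+1}\rangle\le\frac12\|g_k\|^2+\frac1{2\delta}\|p_{k+1}\|_{A_{k+1}}^2$ and
$$|\langle w_k,p_{k+1}\rangle|\le L\|A_{k+1}p_{k+1}\|\,\|p_{k+1}\|\le L\sqrt{\bar a/\delta}\,\|p_{k+1}\|_{A_{k+1}}^2.\tag{9}$$
Thus $\sum_k\|g_k\|^2\le(1+2\beta L\sqrt{\bar a\delta}/b)\,S/\delta$, which proves (4). ∎

**Tightness for constant steps.** Take $f(x)=Lx^2/2$, $p_0=0$ and $A_n=a=\delta=\bar a$, with (G) or (W) in force. Convexity gives $\Delta\le a\sum_kg_kp_{k+1}$. The trapezoidal rule is exact for $f'$, so
$$\Delta=\frac a2\sum_k(g_k+g_{k+1})p_{k+1}=\frac a2\sum_k(p_k^2+p_kp_{k+1})\le a\sum_kp_k^2.$$
Since $w_k=-Lap_{k+1}$, identity (8) yields $\sum_kg_k^2\ge\Delta(1/a+\beta L/b)$. This is at least $\varepsilon/4$ times the right side of (4).

### A.3. Periodic orbits with diagonal step sizes

We identify $\mathbb R^2$ with $\mathbb C$. For $z=e^{i\varphi}$, we will use
$$\frac{(1-z)(1-\beta/z)}b=\frac{1-\cos\varphi}\tau-i\sin\varphi.\tag{10}$$
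In this subsection, $K\ge2$ is an integer, $\varphi=\pi/K$ and $t=\tan(\varphi/2)$. The first lemma adapts the construction of Goujaud et al. (2023) to nonconvex functions.

**Lemma 7.** *Let $\zeta_0\in\mathbb C\setminus\{0\}$, and let $h\in\mathbb C$ satisfy $|h|<L$ and $2L|\operatorname{Im}h|\le t(L^2-|h|^2)$. There is a function $\psi:\mathbb C\to\mathbb R$ satisfying Assumption 1 such that $\nabla\psi(\zeta_0z^n)=h\zeta_0z^n$ for all $n$.*

**Proof.** Let $c=(1-h/L)/2$, and let $\mathcal C$ be the convex hull of the $2K$ points $c\zeta_0z^k$. Set
$$\psi(\zeta)=L\operatorname{dist}(\zeta,\mathcal C)^2-\frac L2|\zeta|^2.$$
This function is coercive. Its gradient is $L(I-2\operatorname{proj}_{\mathcal C})$, which is $L$-Lipschitz because the projection is firmly nonexpansive.

The normal cone of the regular polygon $\mathcal C$ at a vertex consists of the vectors making an angle of at most $\varphi/2$ with that vertex. By hypothesis,
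$$\frac{1-c}c=\frac{L^2-|h|^2+2iL\operatorname{Im}h}{|L-h|^2}$$
has argument in $[-\varphi/2,\varphi/2]$. Hence $\operatorname{proj}_{\mathcal C}(\zeta_0z^n)=c\zeta_0z^n$, and $\nabla\psi(\zeta_0z^n)=L(1-2c)\zeta_0z^n=h\zeta_0z^n$. ∎

For $\alpha\in[\beta^2,1]$, define
$$\nu=\frac{1-\alpha}{1+\alpha},\qquad m=\frac1K\sum_{k=0}^{K-1}\alpha^k,\qquad D=2\tau-\nu(1-t^2),\qquad E=\big(4t^2+\nu^2(1-t^2)^2\big)(t^2+\tau^2),$$
$$U_K=\frac{(1+\alpha)\big(D+\sqrt{D^2+E}\big)}{2m\tau(1+t^2)}.\tag{11}$$

**Proposition 8.** *Let $\alpha\in[\beta^2,1]$ and $L\bar a\ge U_K$. There exist $f:\mathbb R^K\to\mathbb R$ satisfying Assumption 1, diagonal steps satisfying Assumption 2 with $\delta=\alpha^{K-1}\bar a$, and a run of (1) along which $\|g_n\|$ is a positive constant. Moreover,*
$$U_K\le\big(1+(K-1)(1-\alpha)\big)\Big(\frac{2\chi}\tau+4\tau+\frac{\pi^2}{K^2\tau}\Big).\tag{12}$$

**Proof.** *Step 1: estimates.* Let $\nu_0=\frac{1-\beta^2}{1+\beta^2}=\frac{2\tau}{1+\tau^2}$. Then $0\le\nu\le\nu_0\le\min\{1,2\tau\}$ and $\nu_0-\nu=\chi(1-\nu\nu_0)\le\chi$. Since $t\le1$ and
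$$D=(\nu_0-\nu)(1-t^2)+\nu_0(t^2+\tau^2),$$
we get $0<D\le\chi+t^2+\tau^2$ and $\sqrt E\le2(t^2+\tau^2)$. Therefore
$$D+\sqrt{D^2+E}\le2D+\sqrt E\le2\chi+4\tau^2+4t^2.$$
Next, $m\ge\alpha^{K-1}$ and $Km(1-\alpha)=1-\alpha^K$ give $m(\alpha+K(1-\alpha))\ge1$, that is, $1/m\le1+(K-1)(1-\alpha)$. Finally, $4t^2/(1+t^2)=4\sin^2(\varphi/2)\le\pi^2/K^2$. These estimates prove (12).

*Step 2: the step sizes.* Index the coordinates by $j=0,\dots,K-1$, and define $A_n$ and $\Pi:\mathbb R^K\to\mathbb C$ by
$$(A_n)_{jj}=\bar a\,\alpha^{(j-n)\bmod K},\qquad \Pi v=\sqrt{2/K}\sum_jv_jz^j.$$
At each iteration, a diagonal entry is either divided by $\alpha$ or reset from $\bar a$ to $\alpha^{K-1}\bar a$. So Assumption 2 holds.

The adjoint of $\Pi$ is $(\Pi^*\zeta)_j=\sqrt{2/K}\operatorname{Re}(\zeta z^{-j})$. Since $z^{2K}=1$ and $z^2\ne1$, summing geometric series gives $\Pi\Pi^*=I$ and
$$\Pi A_n\Pi^*\zeta=\frac1K\sum_j(A_n)_{jj}\big(\zeta+z^{2j}\bar\zeta\big)=\bar am\Big(\zeta+\frac{1-\alpha}{1-\alpha z^2}z^{2n}\bar\zeta\Big).$$
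In particular,
$$\Pi A_n\Pi^*(iz^{n-1})=\hat a\,iz^{n-1},\qquad \hat a:=\bar am\frac{1-z^2}{1-\alpha z^2}.\tag{13}$$

*Step 3: the objective.* Set $\zeta_0=i\hat a/(1-z)$ and $h=(1-z)(1-\beta/z)/(b\hat a)$. We have
$$\frac{1-\alpha z^2}{1-z^2}=\frac{1+\alpha}2(1+i\nu\cot\varphi).$$
Together with (10) and the half-angle formulas, this gives $h/L=Z/s$, where
$$Z=\big(2t+i\nu(1-t^2)\big)(t-i\tau),\qquad s=\frac{2L\bar am\tau(1+t^2)}{1+\alpha}.$$
Here $|Z|^2=E$ and $\operatorname{Im}Z=-tD$. The hypothesis $L\bar a\ge U_K$ means $s\ge D+\sqrt{D^2+E}$, so $s>|Z|$ and $2Ds\le s^2-E$. These are the two hypotheses of Lemma 7.

Let $\psi$ be the function given by that lemma and put $f=\psi\circ\Pi$. Since $\|\Pi\|=1$, the function $f$ satisfies Assumption 1.

*Step 4: the orbit.* Put $p_n=\Pi^*(iz^{n-1})$, $x_0=\Pi^*\zeta_0$ and $x_{n+1}=x_n-A_{n+1}p_{n+1}$. By (13) and induction, $\Pi x_n=\zeta_0z^n$. Consequently,
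$$\nabla f(x_n)=\Pi^*(h\zeta_0z^n)=\Pi^*\Big(\frac{iz^n-i\beta z^{n-1}}b\Big)=\frac{p_{n+1}-\beta p_n}b.$$
So $(x_n,p_n)$ is a run of (1), and $\|g_n\|=|z-\beta|/b>0$ for all $n$. ∎

### A.4. Proof of Theorem 3

**Lower bounds.** By (G), every $\bar a$ with $L\bar a<2\chi/\tau$ is safe. If $L\bar a<2\tau$, we may decrease $\delta$ until $L(\bar a+\delta)<2\tau\le s_W$, and then (W) applies. This proves the lower bound in (ii), and the one in (i) when $\eta=1$.

For $\eta<1$, take $L\bar a=\frac12\min\{1,\tau/\eta^2\}$ and $\delta=r^2\bar a$, where $r=\sqrt{1-\eta}$. Then $L(\bar a+\delta)\le1$. Since $\sqrt{1-\tau^2}\ge1-\tau$ and $1-r\le\eta$,
$$L(\bar a+\delta)-2L\sqrt{(1-\tau^2)\bar a\delta}\le L\bar a\big((1-r)^2+2\tau r\big)\le L\bar a(\eta^2+2\tau)\le\frac{3\tau}2.$$
So (W) holds and $\bar a$ is safe. This completes the lower bound in (i).

**Upper bounds.** A sequence that is admissible for some $\alpha'\ge\alpha$ is also admissible for $\alpha$. Given $y\ge\tau$, apply Proposition 8 with $\alpha'=\max\{\alpha,\beta^2\}$ and $K=\lfloor y/\tau\rfloor+1\ge2$.

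Since $1-\alpha'\le1-\beta^2\le4\tau$, we have $(K-1)(1-\alpha')\le4y$ and $(\alpha')^{K-1}\ge1-4y$. Hence, if $\eta=1$ or $\eta\ge4y$,
$$La^\star(b,\alpha,\eta)\le(1+4y)\Big(\frac{2\chi_+}\tau+4\tau+\frac{\pi^2\tau}{y^2}\Big).\tag{14}$$

For (ii), take $y=(\tau/M)^{1/3}$. It lies in $[\tau,1]$ because $\tau\le M\le1/\tau$. The last factor in (14) is at most
$$2M\Big(1+2y^3+\frac{\pi^2}2y\Big)\le2M(1+7y).$$

For (i), first apply Proposition 8 with $\alpha'=1$, which gives constant steps, and let $K\to\infty$. This shows $La^\star\le2\nu_0/\tau+4\tau\le8$ for all $\alpha$ and $\eta$. If $\tau/\eta^2\ge1/16$, then $M\ge1/16$ and $La^\star\le128M$.

Otherwise $\eta>4\sqrt\tau\ge4\tau$ and $\tau/\eta^2\le M$. Taking $y=\eta/4$ in (14) gives
$$La^\star\le2\Big(\frac{2\chi_+}\tau+(4+16\pi^2)\frac\tau{\eta^2}\Big)\le330M.\qquad∎$$

### A.5. Proof of Theorem 4

When $L(\bar a+\delta)<2$, condition (5) is equivalent to (W). Sufficiency thus follows from Theorem 2 with $\alpha=0$.

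For necessity, normalize $L=1$ and put $X=\sqrt{\bar a\delta/(1-\tau^2)}$. If (5) fails, then
$$2\tau+2(1-\tau^2)X\le\bar a+\delta<2,$$
so $0<X<1/(1+\tau)$. Choose $\varphi\in(0,\pi/2)$ with $1-\cos\varphi=\tau X$. Set $z=e^{i\varphi}$, $\hat a=X-i\sin\varphi$ and $c=(\bar a+\delta)/2$. Since $|\hat a|^2=(1-\tau^2)X^2+2\tau X$,
$$|\hat a-c|^2-\Big(\frac{\bar a-\delta}2\Big)^2=X\big(2\tau+2(1-\tau^2)X-\bar a-\delta\big)\le0.$$
The real-linear map $A_n\zeta=c\zeta+(\hat a-c)z^{2n}\bar\zeta$ is symmetric, and its eigenvalues $c\pm|\hat a-c|$ therefore lie in $[\delta,\bar a]$.

Take $p_n=z^n$ and $x_n=z^n(z-\beta)/b$. Then $p_{n+1}=\beta p_n+bx_n$, and (10) gives
$$x_{n+1}-x_n=-\hat az^{n+1}=-A_{n+1}p_{n+1}.$$
This is a run of (1) on $f(x)=|x|^2/2$ with constant positive gradient norm. ∎

### A.6. Proof of Theorem 5

By induction, $x_k$, $p_k$ and $g_k$ are square integrable. Apply Lemma 1 pathwise with $x=x_k$, $p=p_{k+1}$, $A=A_{k+1}$ and $A^-=A_k$. Now $p^-=p_k+(b/\beta)\xi_{k+1}$.

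The form $Q_{A_k}$ is $\mathcal F_k$-measurable, so the term of $Q_{A_k}(p^-,g_k)$ that is linear in $\xi_{k+1}$ has conditional mean zero. The part of $Q_{A_k}(p,g)$ that is quadratic in $p$ is at most $\frac{\bar a}{2b}\|p\|^2$ under (G), since $\gamma\le1/(2b)$. Under (W), it equals $\frac\beta{2L}(1+\omega/b)\|p\|^2$, with $\omega\le L\bar a$. In both cases, $V_k=\mathbb EH_k-\inf f\ge0$ satisfies
$$V_{k+1}\le V_k-\varepsilon\,\mathbb E\|p_{k+1}\|_{A_{k+1}}^2+N\sigma^2,\qquad V_0\le2\Delta.$$

Let $r=1-1/n$ and define
$$S=\sum_{k\ge0}r^k\,\mathbb E\|p_{k+1}\|_{A_{k+1}}^2,\qquad G=\sum_{k\ge0}r^k\,\mathbb E\|g_k\|^2.$$
Since $\mathbb E\|g_k\|^2\le2LV_k=O(k+1)$, the sum $G$ is finite. Since $\sum_kr^k(V_k-V_{k+1})\le V_0$, we have $\varepsilon S\le2\Delta+nN\sigma^2$.

Because $\mathbb E\langle g_k,\xi_{k+1}\rangle=0$, the summation leading to (8) now gives
$$G=\frac{1-\beta r}b\sum_kr^k\,\mathbb E\langle g_k,p_{k+1}\rangle-\frac{\beta r}b\sum_kr^k\,\mathbb E\langle w_k,p_{k+1}\rangle.$$
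For $n\ge1/b$, we have $0<(1-\beta r)/b\le2$. Young's inequality and (9) yield
$$G\le\Big(4+\frac{2L\sqrt{\bar a\delta}}b\Big)\frac S\delta.$$
To conclude, use $r^k\ge1/\mathrm e$ for $k<n$, and $4\mathrm e<11$. ∎

## Appendix B. KŁ Convergence Analysis

We prove Theorem 6. The positive constants $c,C$ below do not depend on $n$ and may change from line to line.

Let $H_\infty=\lim H_n$, $r_n=H_n-H_\infty$ and $P_n=\|p_n\|+\|p_{n+1}\|$. By Theorem 2, $P_n\to0$. Since $\|g_n\|\le P_n/b$,
$$0\le H_n-f(x_n)\le CP_n^2.$$
In particular, $f(x_n)\to H_\infty$. Coercivity and $f(x_n)\le H_0$ show that $(x_n)$ is bounded. Its limit points form a compact set of critical points on which $f=H_\infty$.

Cover this set by finitely many neighborhoods on which the KŁ inequality holds. For large $n$, using $1/(1-\theta)\le2$,
$$r_n\le C\|g_n\|^{1/(1-\theta)}+CP_n^2\le CP_n^{1/(1-\theta)}.$$
Two applications of Lemma 1 and the monotonicity of $(r_n)$ then give
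$$r_{n-1}-r_{n+1}\ge\frac{\varepsilon\delta}2P_n^2\ge c\,r_{n+1}^{2-2\theta}.\tag{15}$$
They also give $|f(x_n)-H_\infty|\le Cr_{n-1}$ and
$$\sum_{k\ge n}\|x_{k+1}-x_k\|^2\le\frac{\bar a}\varepsilon r_n.\tag{16}$$
If some $r_n$ vanishes, the iterates are eventually constant and the theorem holds. Assume from now on that all $r_n$ are positive.

**(i) $\theta=1/2$.** By (15), $r_{n+1}\le r_{n-1}/(1+c)$ for large $n$. So $r_n$ decays geometrically, and by (16) so does $\|x_{n+1}-x_n\|$.

**(ii) $\theta<1/2$.** Put $\ell=1-2\theta$. If $r_{n+1}\ge r_{n-1}/2$, then (15) gives
$$r_{n+1}^{-\ell}-r_{n-1}^{-\ell}\ge\ell\,r_{n-1}^{-\ell-1}(r_{n-1}-r_{n+1})\ge c\ell\,2^{-1-\ell}.$$
Otherwise, the same difference is at least $(2^\ell-1)r_0^{-\ell}$. Summing over indices of each parity gives $r_n=O(n^{-1/\ell})$.

By (16) and the Cauchy–Schwarz inequality,
$$\sum_{k=n}^{2n-1}\|x_{k+1}-x_k\|\le C\sqrt{nr_n}=O(n^{-\theta/\ell}).$$
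Summing over dyadic blocks gives $\sum_{k\ge n}\|x_{k+1}-x_k\|=O(n^{-\theta/\ell})$.

In both cases the trajectory has finite length. Its limit $x_*$ is critical and satisfies $f(x_*)=H_\infty$, and the stated rates follow. ∎
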